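# Exact Convergence Rates for Rank-Based Nearest-Neighbor Estimation of Rényi Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case rate of convergence of the nearest-neighbor estimator of Rényi mutual information of Pál, Póczos and Szepesvári, which uses only the ranks of an i.i.d. sample. For every dimension $d\ge2$, order $\alpha\in(0,1)$ and smoothness $\beta>0$, its rate over $\beta$-Hölder copula densities, which may vanish, is exactly $n^{-\alpha\beta/(\beta+d)}+n^{-1/d}$. The previous bound was polynomially weaker and required $d\ge3$, $\alpha>1/2$ and $\beta=1$. The main step shows that, for any bounded copula density, using ranks in place of the true marginals changes the estimate by only $O_P(n^{-1/2}+n^{-\alpha})$. For $\beta\le2$, a two-term correction removes the boundary bias and gives a rank estimator that is minimax optimal up to a logarithmic factor, without knowledge of $\beta$.

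## 1 Introduction

We study how accurately the Rényi mutual information of $d$ real random variables can be estimated from $n$ independent observations when nothing is known about their marginals. Such estimates serve as measures of dependence in feature selection, image registration and independent subspace analysis.

Pál, Póczos and Szepesvári (2010) proposed an estimator that avoids density estimation. It replaces each coordinate by its rank and sums the $p$-th powers of the edge lengths of a nearest-neighbor graph, where $p=d(1-\alpha)$. For $d\ge3$ and $1/2<\alpha<1$ they proved strong consistency and, for Lipschitz copula densities, an error bound of order
$$n^{-\frac{\alpha}{d(1+\alpha)}}+n^{-\frac{\min(p,1)}2+\frac pd}.\tag{1}$$
The first term comes from their analysis of the underlying entropy estimator. The second is the price of ranks, and its exponent tends to zero as $\alpha\to1/2$ or $\alpha\to1$. They asked whether the restrictions on $d$ and $\alpha$ can be lifted, and what happens under higher smoothness. To our knowledge, (1) has remained the best rate for this estimator.

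Our first and main contribution answers both questions. For all $d\ge2$, $\alpha\in(0,1)$ and $\beta>0$, we prove matching upper and lower bounds of order
$$n^{-\frac{\alpha\beta}{\beta+d}}+n^{-\frac1d}$$
on the worst-case error over $\beta$-Hölder copula densities. In the Lipschitz case this is $n^{-\alpha/(d+1)}$, which beats (1) by a power of $n$ wherever (1) applies. The exact rate of the entropy estimator is obtained along the way.

The second contribution makes the first possible. We show that ranks change the mean of the normalized edge sum by only $O(n^{-1+1/d}+n^{-\alpha})$ whenever the copula density is bounded. No smoothness or positivity is needed. Ranks perturb a typical edge by the much larger relative amount $n^{-(1-1/d)/2}$, so the proof has to exploit cancellation and to control the cases in which ranks reorder the neighbors.

The third contribution concerns optimality among all estimators. The original estimator is minimax optimal up to a logarithmic factor when $\beta\le1$, and for every $\beta$ when $d=2$. A signed combination of first and second neighbors has the same property for $\beta\le2$ in every dimension.

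Sections 2 and 3 define the problem and the graphs. Sections 4 and 5 state the results for entropy and mutual information, and Section 6 treats optimality. Related work and open problems are discussed in Sections 7 and 8. All proofs are in the appendix.

## 2 The Formal Definition of the Problem

Fix $\alpha\in(0,1)$ and put $q=1-\alpha$ and $p=dq$. Superscripts index coordinates. For a distribution $\mu$ on $\mathbb R^d$ with density $f$ and marginal densities $f_1,\dots,f_d$, let
$$J(f)=\int f^\alpha,\qquad H_\alpha(f)=\frac1q\log J(f),\qquad I_\alpha(\mu)=-\frac1q\log\int f(x)^\alpha\prod_{l=1}^df_l(x^l)^q\,dx .$$
The task is to estimate $H_\alpha$ and $I_\alpha$ from an i.i.d. sample $X_{1:n}$.

Let $Q=[0,1]^d$, $\beta>0$ and $\ell=\lceil\beta\rceil-1$. The class $\mathcal F(\beta,M)$ consists of the densities that vanish outside $Q$ and whose restriction to $Q$ has two properties:

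- all partial derivatives of orders $0,\dots,\ell$ are continuous and bounded by $M$;
- those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $M$.

These densities may vanish inside $Q$ and may jump at its boundary.

Throughout, $c,C>0$ denote constants that may change from line to line. They depend only on $d,\alpha$, the set $S$ introduced below, and $\beta,M$ when these appear. We always assume $n\ge n_0$, where $n_0$ has the same dependence. The notation $a\asymp b$ means $cb\le a\le Cb$. Lower bounds require $M\ge M_0$ for a constant $M_0(\beta,d)$. We write
$$\rho_n=n^{-\frac{\alpha\beta}{\beta+d}}+n^{-\frac1d}+n^{-\frac12},\qquad \epsilon_n(u)=\sqrt{u/n}+u\,n^{-\alpha}.$$

## 3 Generalized Nearest-Neighbor Graphs

Let $S$ be a finite non-empty set of positive integers with maximum $k$. The graph $NN_S(V)$ joins each point $x$ of an $n$-point set $V$ to its $j$-th nearest neighbor in $V\setminus\{x\}$, for each $j\in S$. Ties are broken arbitrarily. Let $R_j(x,V)$ be the Euclidean distance to the $j$-th neighbor, and let $v$ be the volume of the unit ball. Define
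$$L_p(V)=\sum_{x\in V}\sum_{j\in S}R_j(x,V)^p,\qquad \gamma_j=\frac{\Gamma(j+q)}{v^q\,\Gamma(j)},\qquad\gamma=\sum_{j\in S}\gamma_j,\qquad T(V)=\frac{L_p(V)}{\gamma n^\alpha}.$$
We write $T_j$ for $T$ when $S=\{j\}$. The constants $\gamma_j$ are those of Leonenko, Pronzato and Savani (2008). Pál et al. define $\gamma$ as a limit for uniform samples, and Theorem 1 shows that the two definitions agree.

## 4 The Estimator of Rényi Entropy

The entropy estimator is $\widehat H_\alpha=\frac1q\log T(X_{1:n})$.

**Theorem 1 (Exact Rate for $\widehat H_\alpha$).** *Let $d\ge1$, $\alpha\in(0,1)$ and $\beta>0$. If $f\in\mathcal F(\beta,M)$ and $1\le u\le cn^\alpha$, then with probability at least $1-2e^{-u}$,*
$$|\widehat H_\alpha-H_\alpha(f)|\le C(\rho_n+\epsilon_n(u)).$$
*Moreover, for $M\ge M_0$,*
$$\sup_{f\in\mathcal F(\beta,M)}\mathbb E|\widehat H_\alpha-H_\alpha(f)|\asymp\rho_n .$$

The three terms of $\rho_n$ come from regions of low density, from the boundary of the cube, and from sampling noise. For $\beta=1$ the exponent is $\alpha/(d+1)$. Pál et al. obtained this exponent as an upper bound when $\alpha\le1/d$, and the smaller exponent $\alpha/(d+d\alpha)$ otherwise.

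## 5 Copulas and the Estimator of Mutual Information

Suppose that the marginal distribution functions $F_1,\dots,F_d$ of $\mu$ are continuous, and put
$$Z_i^l=F_l(X_i^l),\qquad \widehat Z_i^l=\frac1n\,\#\{i':X_{i'}^l\le X_i^l\}.$$
The law of $Z_i$ is the copula of $\mu$. It has uniform marginals. The observable sample $\widehat Z_{1:n}$ is the empirical copula. If $\mu$ is absolutely continuous, its copula has a density $g$, and $I_\alpha(\mu)=-H_\alpha(g)$. The estimator of Pál et al. is
$$\widehat I_\alpha=-\frac1q\log T(\widehat Z_{1:n}).$$
We first compare it with the estimator that knows the marginals.

**Theorem 2 (The Cost of Ranks).** *Let $d\ge2$ and $\alpha\in(0,1)$.*

*(a) For every $\mu$ with continuous marginals, with probability at least $1-n^{-3}$,*
$$|T(\widehat Z_{1:n})-T(Z_{1:n})|\le C\big(n^{-1+1/d}\log n\big)^{\min(p,1/2)}.$$

*(b) If the copula has a density bounded by $M$, then*
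$$|\mathbb ET(\widehat Z_{1:n})-\mathbb ET(Z_{1:n})|\le C\big(n^{-1+1/d}+n^{-\alpha}\big).$$
*In addition, for $u\ge1$, we have $|T(\widehat Z_{1:n})-T(Z_{1:n})|\le C\epsilon_n(u)$ with probability at least $1-4e^{-u}$.*

Let $\mathcal C(\beta,M)$ be the set of absolutely continuous distributions on $\mathbb R^d$ whose copula density belongs to $\mathcal F(\beta,M)$. The next theorem is our main result.

**Theorem 3 (Consistency and Exact Rate for $\widehat I_\alpha$).** *Let $d\ge2$ and $\alpha\in(0,1)$. For every absolutely continuous $\mu$, $\widehat I_\alpha\to I_\alpha(\mu)$ almost surely. If $\beta>0$, $\mu\in\mathcal C(\beta,M)$ and $1\le u\le cn^\alpha$, then with probability at least $1-2e^{-u}$,*
$$|\widehat I_\alpha-I_\alpha(\mu)|\le C\Big(n^{-\frac{\alpha\beta}{\beta+d}}+n^{-\frac1d}+\epsilon_n(u)\Big).$$
*Moreover, for $M\ge M_0$,*
$$\sup_{\mu\in\mathcal C(\beta,M)}\mathbb E|\widehat I_\alpha-I_\alpha(\mu)|\asymp n^{-\frac{\alpha\beta}{\beta+d}}+n^{-\frac1d}.$$

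In particular, every fixed choice of $S$ has the same worst-case rate, and knowing the marginals would not improve it.

## 6 Boundary Correction and Optimality

No choice of $S$ removes the term $n^{-1/d}$, but signed weights do. Define
$$T^\sharp=(d+p+1)\,T_1-(d+p)\,T_2,\qquad \widehat I^\sharp_\alpha=-\frac1q\log\max\{T^\sharp(\widehat Z_{1:n}),1/n\}.$$

**Theorem 4 (Rate for $\widehat I^\sharp_\alpha$).** *For $d\ge2$, $\alpha\in(0,1)$ and $0<\beta\le2$,*
$$\sup_{\mu\in\mathcal C(\beta,M)}\mathbb E|\widehat I^\sharp_\alpha-I_\alpha(\mu)|\le C\Big(n^{-\frac{\alpha\beta}{\beta+d}}+n^{-\frac12}\Big).$$

**Theorem 5 (Lower Bound for All Estimators).** *Let $d\ge2$, $\alpha\in(0,1)$, $\beta>0$ and $M\ge M_0$. Every estimator $\widetilde I$, even one that is given the marginals, satisfies*
$$\sup_{\mu\in\mathcal C(\beta,M)}\mathbb E|\widetilde I-I_\alpha(\mu)|\ge c\Big(n^{-\frac{\alpha\beta}{\beta+d}}(\log n)^{-1-2\alpha}+n^{-\frac12}\Big).$$

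The table gives the exponent $a$ in the rate $n^{-a}$. Its last three rows use the values of $d$ and $\alpha$ from the experiments of Pál et al.

| $d$ | $\alpha$ | Bound (1), $\beta=1$ | $\widehat I_\alpha$, $\beta=1$ | $\widehat I_\alpha$, $\beta=2$ | $\widehat I^\sharp_\alpha$, $\beta=2$ |
|---|---|---|---|---|---|
| 2 | 0.5 | not covered | 0.167 | 0.250 | 0.250 |
| 3 | 0.7 | 0.137 | 0.175 | 0.280 | 0.280 |
| 20 | 0.7 | 0.021 | 0.033 | 0.050 | 0.064 |
| 3 | 0.99 | 0.005 | 0.248 | 0.333 | 0.396 |

## 7 Further Related Works

Graph functionals of the empirical copula were used to estimate Rényi information by Póczos, Kirshner and Szepesvári (2010). The bound (1) rests on the rates of Koo and Lee (2007) for Euclidean functionals and on a uniform bound for the displacement of the points. Geenens and Lafaye de Micheaux (2022) study the consistency of the statistic with $d=2$, $\alpha=1/2$ and $S=\{1\}$. Tran and Han (2024) compare the neighbor graphs of $\widehat Z_{1:n}$ and $Z_{1:n}$ asymptotically, for a different measure of dependence. We know of no earlier second-order comparison such as Theorem 2(b).

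For i.i.d. points, the closest result to Theorem 1 is due to Jiao, Gao and Han (2018). They bound the error of the fixed-$k$ estimator of Shannon entropy by $n^{-\beta/(\beta+d)}\log n+n^{-1/2}$ on the torus, for $\beta\le2$. Our separation of low and high density at the scale $n^{-1/(\beta+d)}$ follows this work and Han, Jiao, Weissman and Wu (2020). Theorem 5 adapts to copulas the moment-matching method of Lepski, Nemirovski and Spokoiny (1999), which Han et al. also use.

Faster rates are known under other assumptions on the density. Singh and Póczos (2016) obtain bias $n^{-\beta/d}$ for $\beta\le2$ when a negative power of a local lower bound on the density is integrable; see also Ryu et al. (2022). Berrett and Samworth (2023) construct efficient estimators under conditions on the size of the derivatives relative to the density. These results concern i.i.d. points, and their hypotheses do not cover whole Hölder balls of copula densities.

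Cancelling nearest-neighbor bias by signed weights is an established idea; see Liitiäinen, Lendasse and Corona (2009), Sricharan, Wei and Hero (2013), and Berrett, Samworth and Yuan (2019). Theorem 4 adds a guarantee that holds for ranks and uniformly over densities that may vanish.

## 8 Conclusions and Open Problems

We have found the exact worst-case rates of both estimators for all $\alpha\in(0,1)$ and all degrees of Hölder smoothness. Several questions remain.

When $d\ge3$, $\beta>2$ and $\alpha\beta/(\beta+d)>1/d$, we have not given a rank estimator that attains the exponent in Theorem 5. Theorem 2(b) excludes unbounded copula densities, such as Gaussian ones, for which we have only Theorem 2(a). Finally, we have not tracked the dependence of the constants on $\alpha$ and $S$, which would be needed to let them vary with $n$.

## A Geometry of Nearest-Neighbor Graphs

Both $T$ and $T^\sharp$ have the form $T^w=\sum_{j\le k}w_jT_j$ with fixed real weights summing to one, where $k=2$ for $T^\sharp$. We treat them together. We write $B(x,t)$ for the closed ball and $|E|$ for the volume or cardinality of $E$.

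**Lemma 6 (Packing).** *Let $V\subset Q$ be finite, $j\le k+1$ and $|V|>j$. The open balls with centers $x\in V$ and radii $R_j(x,V)/2$ cover no point more than $j$ times. For non-empty $V'\subseteq V$ and $a\ge0$,*
$$\sum_{x\in V'}R_j(x,V)^a\le C\max\{|V'|^{1-a/d},1\}.$$

*Proof.* Suppose that $j+1$ of the balls share a point, and let $x$ be the center of the largest. The other $j$ centers are at distance less than $R_j(x,V)$ from $x$, which is impossible. Comparing volumes gives $\sum_xR_j(x,V)^d\le C$. Now use Hölder's inequality if $a<d$, and $R_j\le\sqrt d$ otherwise. ∎

The first part of the next lemma is the classical cone argument, also used by Pál et al.

**Lemma 7 (In-Degree).** *Each point of $V$ is among the first $k$ neighbors of at most $C$ points. If two $n$-tuples of distinct points differ in $N$ positions, then their vectors $(R_1,\dots,R_k)$ differ in at most $CN$ positions.*

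*Proof.* Cover space by finitely many cones with apex $y$, within each of which all angles are less than $60^\circ$. Suppose that one cone contains $j=k+1$ points that have $y$ among their first $k$ neighbors. The farthest of them from $y$ is strictly closer to the other $k$ than to $y$, a contradiction.

For the second claim, consider an unchanged point with no changed point among its first $k$ neighbors in either tuple. Its first $k$ distances are determined by the unchanged points. By the first claim, all but $CN$ points are of this kind. ∎

## B Concentration

**Lemma 8 (Concentration).** *Let $V$ be either an i.i.d. sample from a density on $Q$, or the empirical copula of an i.i.d. sample with continuous marginals. For $u\ge1$, with probability at least $1-2e^{-u}$,*
$$|T^w(V)-\mathbb ET^w(V)|\le C\epsilon_n(u).$$

*Proof.* Let $W=n^\alpha T^w(V)$. We shall construct variables $W_i$, not depending on the $i$-th observation, such that
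$$|W-W_i|\le C,\qquad\sum_i(W-W_i)^2\le\sigma^2:=C(1+n^{2\alpha-1}).\tag{2}$$
The modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) states that, for real $\lambda$,
$$\operatorname{Ent}(e^{\lambda W})\le\sum_i\mathbb E\big[e^{\lambda W}\phi(-\lambda(W-W_i))\big],\qquad\phi(x)=e^x-x-1.$$
Since $\phi(x)\le x^2$ on $[-1,1]$, the right side is at most $\lambda^2\sigma^2\mathbb Ee^{\lambda W}$ for $|\lambda|\le c$. Herbst's argument gives $\log\mathbb Ee^{\lambda(W-\mathbb EW)}\le\lambda^2\sigma^2$ in this range. Hence $|W-\mathbb EW|\le C(\sigma\sqrt u+u)$ with the stated probability, which is the claim.

By linearity it suffices to prove (2) for $W=L(V):=\sum_xR_j(x,V)^p$, with $j\le k$.

*Deleting a point.* Let $N(y)$ consist of $y$ and the points that have $y$ among their first $k$ neighbors. Then
$$|L(V)-L(V\setminus\{y\})|\le\sum_{x\in N(y)}R_{k+1}(x,V)^p\le C.$$
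Each $N(y)$ has bounded size, and each $x$ lies in $k+1$ of these sets. So the sum over $y$ of the squared differences is at most $C\sum_xR_{k+1}(x,V)^{2p}$. Lemma 6 gives (2) in the i.i.d. case.

*Recomputing the ranks.* For the empirical copula, put $y=\widehat Z_i$, $V'=V\setminus\{y\}$ and $(\pi x)^l=x^l-n^{-1}\mathbf 1\{x^l>y^l\}$. The set $\pi V'$ consists of the rank vectors of the remaining sample, divided by $n$. We can therefore take $W_i=L(\pi V')$. It remains to bound $\Delta_y=L(V')-L(\pi V')$.

The map $\pi$ changes a coordinate difference only if $y^l$ lies between the two coordinates. It then reduces by $1/n$ a difference of size at least $2/n$. Thus $R=R_j(x,V')$ and $R'=R_j(\pi x,\pi V')$ satisfy
$$R/2\le R'\le R,\qquad R-R'\le\sqrt d/n.$$
If $R'<R$, some $x'\in V'$ has $\|\pi x-\pi x'\|<R\le\|x-x'\|$. Then $\|x-x'\|<2R$, and so $|x^l-y^l|\le2R$ for some $l$. Since $R$ equals $R_j(x,V)$ or $R_{j+1}(x,V)$,
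$$0\le\Delta_y\le\frac Cn\sum_{a\le k+1}\sum_{l\le d}\sum_{x\in V}R_a(x,V)^{p-1}\,\mathbf 1\{|x^l-y^l|\le2R_a(x,V)\}.$$

All distances in $V$ are at least $1/n$, and a coordinate slab of width $r\ge1/n$ contains at most $2nr$ points of $V$. Summing over $y$ and using Lemma 6 gives $\sum_y\Delta_y\le Cn^\alpha$.

Now fix $y,a,l$. The number of contributing points with $r\le R_a(x,V)<2r$ is at most $C\min(nr,r^{1-d})$. The second bound follows from the bounded overlap in Lemma 6, applied within a slab of volume $Cr$. Summing over dyadic $r$ gives
$$\Delta_y\le C\sum_r\min(r^p,r^{p-d}/n)\le Cn^{-q}.$$
Hence $\sum_y\Delta_y^2\le Cn^{\alpha-q}=Cn^{2\alpha-1}$, which proves (2). ∎

## C The Bias for Independent Points

In this section $f\in\mathcal F(\beta,M)$. Put
$$h=n^{-1/(\beta+d)},\qquad\tau=h^\beta,\qquad m(x,t)=\int_{B(x,t)}f .$$
We shall repeatedly use the identities
$$n\tau h^d=1,\qquad n^qh^p\tau=\tau^\alpha=n^{-\alpha\beta/(\beta+d)},\qquad h^{p-d}=(n\tau)^\alpha.\tag{3}$$

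We need two published results.

- **Remez inequality** (Brudnyi and Ganzburg, 1973). If $B\subset\mathbb R^d$ is a ball, $E\subseteq B$ has positive volume, and $P$ is a polynomial of degree at most $\ell$, then $\sup_B|P|\le(4d|B|/|E|)^\ell\sup_E|P|$.
- **Variation of roots** (Colombini et al., 1983; see Ghisi and Gobbino, 2013, Theorems A and 2.2). Let $\beta>1$. Suppose that $F\ge0$ on $(0,1)$ has derivatives up to order $\ell$ bounded by $M$, and that $F^{(\ell)}$ is $(\beta-\ell)$-Hölder with constant $M$. Then $F^{1/\beta}$ is absolutely continuous, with total variation at most $C(\beta,M)$.

**Lemma 9 (Local Comparison).** *There is a constant $A$ such that, for all $x\in G:=\{f>A\tau\}$ and $0<t\le h$,*
$$m(x,t)\ge cf(x)t^d,\qquad\min\Big\{1,\Big|\frac{m(x,t)}{vt^df(x)}-1\Big|\Big\}\le C\omega(x,t).$$
*Here $\omega(x,t)$ is the average of $\min\{1,|f(y)/f(x)-1|\}$ over $y\in B(x,t)$.*

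*Proof.* Write $B=B(x,t)$. On $B\cap Q$, the function $f$ is within $C\tau$ of its Taylor polynomial at $x$. Also $|B\cap Q|\ge2^{-d}|B|$. By the Remez inequality,
$$\sup_Bf\le C_1\big(\sup_Ef+\tau\big)\quad\text{whenever }E\subseteq B\cap Q\text{ and }|E|\ge|B\cap Q|/2.$$
Take $A=2C_1$. By Markov's inequality we may use $E=\{y\in B\cap Q:f(y)\le2m(x,t)/|B\cap Q|\}$. This gives the first claim.

The second claim is trivial if $\omega\ge1/2$. Otherwise $E=\{y\in B:|f(y)/f(x)-1|<1\}$ lies in $Q$ and fills at least half of $B$. Hence $\sup_Bf\le Cf(x)$, so removing the minimum in the definition of $\omega$ costs only a constant factor. ∎

Let $\varphi_j(s)=\Pr[\mathrm{Poisson}(s)<j]$ and $\psi=\sum_jw_j\varphi_j/\gamma_j$. Then $|\psi(s)|+|\psi'(s)|\le Ce^{-s/2}$. Since $\varphi_j$ is the survival function of a Gamma variable,
$$\int_0^\infty as^{a-1}\varphi_j(s)\,ds=\frac{\Gamma(j+a)}{\Gamma(j)}\qquad(a>0).\tag{4}$$

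**Lemma 10 (Integral Form of the Bias).** *We have*
$$\mathbb ET^w(X_{1:n})-J(f)=n^q\int_0^hpt^{p-1}D(t)\,dt+O(\tau^\alpha),$$
*where*
$$D(t)=\int_Gf(x)\big[\psi(nm(x,t))-\psi(nvt^df(x))\big]dx .$$

*Proof.* By linearity, take $T^w=T_j$. The expected number of points outside $G$ is at most $An\tau$. By Lemma 6 and Jensen's inequality, they contribute $O((n\tau)^\alpha)$ to $\mathbb E\sum R_j^p$. Replacing each $R_j$ by $\min(R_j,h)$ changes the sum by at most $h^{p-d}\sum R_j^d=O((n\tau)^\alpha)$. Therefore
$$\mathbb ET_j=\frac{n^q}{\gamma_j}\int_Gf(x)\int_0^hpt^{p-1}\Pr[\mathrm{Bin}(n-1,m(x,t))<j]\,dt\,dx+O(\tau^\alpha).$$
The probability differs from $\varphi_j(nm)$ by at most $Cn^{-1}\log^2n$. For $nm\le4\log n$ this follows from the Poisson approximation bound $nm^2+m$. Otherwise both quantities are $O(1/n)$. The resulting error is $O(n^{-\alpha}\log^2n)=O(\tau^\alpha)$.

On the other hand, (4) gives, for $a>0$,
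$$a^\alpha=\frac{n^q}{\gamma_j}\,a\int_0^\infty pt^{p-1}\varphi_j(nvt^da)\,dt .$$
For $t>h$ we have $t^{p-1}\le h^{p-d}t^{d-1}$, so this range contributes $O(n^{-\alpha}h^{p-d})=O(\tau^\alpha)$. Set $a=f(x)$, integrate over $G$, and use $\int_{Q\setminus G}f^\alpha\le(A\tau)^\alpha$. ∎

By (3), any term of order $\tau$ in $D(t)$ contributes $O(\tau^\alpha)$ to the bias.

**Lemma 11 (Bias).** *For every $\beta>0$, $|\mathbb ET^w(X_{1:n})-J(f)|\le C(\tau^\alpha+n^{-1/d})$.*

*Proof.* Put $\lambda=nt^df(x)$. By Lemma 9, both arguments of $\psi$ in $D(t)$ are at least $c\lambda$, and the two values differ by at most $C(1+\lambda)e^{-c\lambda}\omega(x,t)$. Thus
$$|D(t)|\le C\int_Gf(x)\,e^{-cnt^df(x)}\,\omega(x,t)\,dx.\tag{5}$$
If $\beta\le1$, then $f(x)\omega(x,t)\le Mt^\beta+M\mathbf 1\{\operatorname{dist}(x,\partial Q)<t\}$. Hence $D(t)=O(\tau)$, and we are done.

Let $\beta>1$, and put $\zeta=f^{1/\beta}$ on $\mathbb R^d$. On every line parallel to an axis, $\zeta$ has total variation at most $C$, including its two possible jumps at $\partial Q$. For $i\in\mathbb Z$ define
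$$\zeta_i=\min\{\max\{\zeta,2^{i-1}\},2^{i+2}\}.$$
Let $\Lambda_i$ be the variation of $\zeta_i$ along a line parallel to an axis, integrated over these lines and summed over the $d$ axes. Since $\sum_i|\zeta_i(x)-\zeta_i(y)|\le3|\zeta(x)-\zeta(y)|$, we have $\sum_i\Lambda_i\le C$. Moving one coordinate at a time gives
$$\int|\zeta_i(x+z)-\zeta_i(x)|\,dx\le\Lambda_i\|z\|.$$

Let $G_i=\{x\in G:2^i\le\zeta(x)<2^{i+1}\}$. For $x\in G_i$ and every $y$,
$$\min\{1,|f(y)/f(x)-1|\}\le C2^{-i}|\zeta_i(y)-\zeta_i(x)|.$$
Indeed, this follows from the mean value theorem if $\zeta_i(y)=\zeta(y)$, and otherwise $|\zeta_i(y)-\zeta_i(x)|\ge2^{i-1}$. Consequently $\int_{G_i}\omega(x,t)\,dx\le C2^{-i}\Lambda_it$.

On $G_i$ we have $f\asymp a_i:=2^{i\beta}$. By (5), the contribution of $G_i$ to the bias is at most
$$Cn^qa_i^{1-1/\beta}\Lambda_i\int_0^\infty t^pe^{-cna_it^d}dt\le C\Lambda_i\,n^{-1/d}a_i^{\alpha-1/\beta-1/d}.$$
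If $G_i$ is non-empty, then $c\tau\le a_i\le M$. The last expression is monotone in $a_i$, and $n^{-1/d}\tau^{-1/\beta-1/d}=1$. It is therefore at most $C\Lambda_i(\tau^\alpha+n^{-1/d})$. Sum over $i$. ∎

**Lemma 12 (Bias after Correction).** *For $\beta\le2$, $|\mathbb ET^\sharp(X_{1:n})-J(f)|\le C\tau^\alpha$.*

*Proof.* For $\beta\le1$ this follows from Lemma 11, so let $1<\beta\le2$. By (4), $\gamma_j^{-1}\int_0^\infty t^p\varphi_j(t^d)\,dt$ is proportional to $\Gamma(j+q+1/d)/\Gamma(j+q)$. The ratio of its values at $j=2$ and $j=1$ is $(d+p+1)/(d+p)$. The weights of $T^\sharp$ therefore give
$$\int_0^\infty t^p\psi(st^d)\,dt=0\qquad\text{for all }s>0.\tag{6}$$

Let $b(x,t)=|B(x,t)\cap Q|$. By Lemma 9, for $x\in G$,
$$f(x)\big|\psi(nm(x,t))-\psi(nf(x)b(x,t))\big|\le Ct^{-d}|m(x,t)-f(x)b(x,t)|.$$
If $B(x,t)\subseteq Q$, the linear Taylor term integrates to zero and the right side is $O(t^\beta)$. On the remaining set, of volume $O(t)$, it is $O(t)$. So we may replace $m$ by $fb$ in $D(t)$ at a cost of $O(\tau)$. We may then extend the integral from $G$ to $Q$ at the same cost.

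The new integrand is bounded, and it vanishes at distance more than $t$ from $\partial Q$. The points within $t$ of two faces have volume $O(t^2)$. At a point within $t$ of only one face, at distance $st$, we have $b(x,t)=t^db_0(s)$ for a fixed function $b_0$ with values in $[v/2,v]$. The map $a\mapsto a\psi(\lambda a)$ is Lipschitz uniformly in $\lambda\ge0$. Replacing $f(x)$ by its value at the projection of $x$ on that face therefore costs $O(t^2)$ in total. Since $t^2\le\tau$,
$$D(t)=t\int_{\partial Q}\int_0^1f(y)\big[\psi(nf(y)b_0(s)t^d)-\psi(nf(y)vt^d)\big]ds\,dy+O(\tau).$$

It remains to bound $n^q\int_0^ht^pa\,\psi(nabt^d)\,dt$, uniformly in $a\ge0$ and $b\in[v/2,v]$. If $a\le\tau$, it is $O(\tau^\alpha)$ by (3). If $a>\tau$, then by (6) its absolute value is at most
$$Cn^qh^{p+1}a\int_1^\infty s^pe^{-c(a/\tau)s^d}ds\le Cn^qh^{p+1}\tau\le C\tau^\alpha.\qquad∎$$

## D The Effect of the Empirical Copula Transformation

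Let $\nu$ be the copula. For a pair of indices put
$$r_{ii'}=\|Z_{i'}-Z_i\|,\qquad\widehat r_{ii'}=\|\widehat Z_{i'}-\widehat Z_i\|,\qquad\xi_{ii'}=(\widehat Z_{i'}-\widehat Z_i)-(Z_{i'}-Z_i).$$
The two differences have the same sign in each coordinate, and
$$n|\widehat Z^l_{i'}-\widehat Z^l_i|=1+\#\{a:Z_a^l\text{ lies strictly between }Z_i^l\text{ and }Z_{i'}^l\}.\tag{7}$$
Given $Z_i$ and $Z_{i'}$, this count has law $\mathrm{Bin}(n-2,|Z_{i'}^l-Z_i^l|)$.

Let $\eta=n^{-1}\log n$. By Bernstein's inequality and a union bound, there is an event $\Omega$ of probability at least $1-n^{-3}$ on which $\|\xi_{ii'}\|\le C(\sqrt{r_{ii'}\eta}+\eta)$ for all pairs. On $\Omega$, therefore,
$$|\widehat r_{ii'}-r_{ii'}|\le\|\xi_{ii'}\|\le\varepsilon r_{ii'}+C\eta/\varepsilon\qquad\text{for all }0<\varepsilon\le1/4.\tag{8}$$
Fix $r_0=C_2\eta$, with $C_2\ge16$ so large that the case $\varepsilon=1/4$ gives
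$$\|\xi_{ii'}\|\le(r_{ii'}+r_0)/4.\tag{9}$$

### D.1 Arbitrary copulas

*Proof of Theorem 2(a).* Work on $\Omega$. Fix $i$ and $j$, and write $R=R_j(Z_i,Z_{1:n})$ and $\widehat R=R_j(\widehat Z_i,\widehat Z_{1:n})$. The upper and lower bounds on $\widehat r_{ii'}$ given by (8) and (9) are increasing in $r_{ii'}$. They therefore hold for the order statistics $\widehat R$ and $R$ as well.

If $R<r_0$, then $\widehat R\le2r_0$. If $R\ge r_0$, then $R/2\le\widehat R\le3R/2$, and the choice $\varepsilon=\sqrt{\eta/R}$ gives $|\widehat R-R|\le CR\sqrt{\eta/R}$. With $a=\min(p,1/2)$, both cases yield
$$|\widehat R^p-R^p|\le C(\eta^p+\eta^aR^{p-a}).$$
Sum over $i$ and $j$ using Lemma 6, and divide by $n^\alpha$. The result is at most $C(\eta n^{1/d})^p+C(\eta n^{1/d})^a\le C(\eta n^{1/d})^a$. ∎

### D.2 Bounded copula densities

Conditioning on a nearest-neighbor distance makes a ball almost empty. The next lemma shows that this has little effect on the rank errors.

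**Lemma 13 (Conditional Rank Errors).** *Let $x\in Q$, $r\ge1/n$ and $U=\nu(B(x,r))<1$. Fix $Z_1=x$, fix $Z_i=z$ with $\|z-x\|\le3r$, and fix at most $k$ further points. Let the remaining points be i.i.d. from $\nu$ conditioned on the complement of $B(x,r)$. Then*
$$\|\mathbb E\xi_{1i}\|\le C(n^{-1}+U),\qquad\mathbb E\|\xi_{1i}\|^4\le C\sigma^4,\qquad\text{where }\sigma^2=r(n^{-1}+U).$$

*Proof.* Since the marginals are uniform, $U\le2r$. The conditioned law is at total variation distance $U$ from $\nu$. So the right side of (7) is a bounded constant plus a $\mathrm{Bin}(N,s)$ variable, where $n-k-2\le N\le n$ and $\big|s-|z^l-x^l|\big|\le U$. This gives the bound on the mean.

We have $s\le5r$, so the fourth central moment of the binomial is at most $3(Ns)^2+Ns\le C(nr)^2$. Finally, $(n^{-1}+U)^2\le3\sigma^2$. ∎

*Proof of Theorem 2(b).* Fix $j\in S$. Write $r_i=r_{1i}$, $\widehat r_i=\widehat r_{1i}$ and $e_i=\|\xi_{1i}\|$. Let $R_a$ be the $a$-th smallest of $r_2,\dots,r_n$, and let $I$ be the index with $r_I=R:=R_j$. Let $\widehat R$ be the $j$-th smallest of the $\widehat r_i$. By exchangeability, the bound on the means follows from
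$$n\,|\mathbb E\widehat R^p-\mathbb ER^p|\le C\big(1+n^{(1-p)/d}\big).\tag{10}$$

Put $\Omega'=\Omega\cap\{R\ge r_0\}$. The density bound gives $\Pr[R\le t]\le Cnt^d$. Since $d\ge2$,
$$\mathbb E\big[|\widehat R^p-R^p|;\,\Omega'^c\big]\le Cn^{-3}+Cnr_0^{d+p}\le C/n .$$
On $\Omega'$ we use the decomposition $\widehat R^p-R^p=(\widehat r_I^{\,p}-R^p)+(\widehat R^p-\widehat r_I^{\,p})$.

*Step 1: the original edge.* Let $Y=Z_I-Z_1$ and $U=\nu(B(Z_1,R))$, so that $U\le CR^d$. On $\Omega'$ we have $e_I\le R/2$, and Taylor's theorem gives
$$\big|\widehat r_I^{\,p}-R^p-pR^{p-2}\langle Y,\xi_{1I}\rangle\big|\le CR^{p-2}e_I^2 .$$
The linear term is $O(n)$ on $\{R\ge r_0\}$. Its expectation over $\Omega'$ thus differs by $O(n^{-2})$ from its expectation over $\{R\ge r_0\}$.

Condition on $Z_1$ and on the indices and positions of its first $j$ neighbors. Lemma 13 applies with $r=R$, and it bounds both the linear term and the remainder. We obtain
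$$\big|\mathbb E[\widehat r_I^{\,p}-R^p;\,\Omega']\big|\le C\,\mathbb E\big[n^{-1}R^{p-1}+R^{p+d-1}\big]+C/n.\tag{11}$$

*Step 2: changes in the order of the neighbors.* We always have
$$\min_{r_i\ge R}\widehat r_i\le\widehat R\le\max_{r_i\le R}\widehat r_i.$$
If $\widehat R>\widehat r_I$, some $i$ has $r_i<R$ and $\widehat r_i\ge\widehat R$. If $\widehat R<\widehat r_I$, some $i$ has $r_i>R$ and $\widehat r_i\le\widehat R$. On $\Omega'$, (9) shows that in the second case $r_i\le2\widehat r_i\le2\widehat r_I\le3R$. In both cases
$$|\widehat R-\widehat r_I|\le e_i+e_I-|r_i-R|.$$
On $\Omega'$, both $\widehat R$ and $\widehat r_I$ lie in $[R/2,3R/2]$. Summing over the possible pairs $(I,i)$ gives
$$\mathbb E\big[|\widehat R^p-\widehat r_I^{\,p}|;\Omega'\big]\le Cn^2\,\mathbb E\big[r_2^{p-1}(e_2+e_3-|r_3-r_2|)_+;\ I=2,\ r_2\ge r_0,\ r_3\le3r_2\big].\tag{12}$$

Enlarge $\{I=2\}$ to the event $E$ that fewer than $j$ of $Z_4,\dots,Z_n$ lie in $B(Z_1,r_2)$. Fix $(Z_1,Z_2,Z_3)=(x,y,z)$, and now put
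$$r=\|y-x\|,\qquad U=\nu(B(x,r)),\qquad\sigma^2=r(n^{-1}+U),\qquad s=\big|\|z-x\|-r\big|.$$
The conditional probability of $E$ is $P_U=\Pr[\mathrm{Bin}(n-3,U)<j]$, which does not depend on $z$.

On $E$, condition further on the indices and positions of the points in the ball. Lemma 13 then applies to both $e_2$ and $e_3$. Since $(e-s)_+\le\min(e,e^4/s^3)$, the conditional mean of $(e_2+e_3-s)_+$ is at most $C\min(\sigma,\sigma^4/s^3)$. Polar coordinates and the density bound give
$$\int_{B(x,3r)}\min(\sigma,\sigma^4/s^3)\,d\nu(z)\le Cr^{d-1}\sigma^2 .$$
So (12) is at most
$$Cn\iint r^{p+d-1}(1+nU)P_U\,d\nu(y)\,d\nu(x).$$

The identity
$$(n-2)U\Pr[\mathrm{Bin}(n-3,U)=a]=(a+1)\Pr[\mathrm{Bin}(n-2,U)=a+1]$$
implies $(1+nU)P_U\le C\Pr[\mathrm{Bin}(n-2,U)\le j]$. The last probability is the conditional probability, given $Z_1=x$ and $Z_2=y$, that $Z_2$ is among the first $j+1$ neighbors of $Z_1$. Hence
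$$\mathbb E\big[|\widehat R^p-\widehat r_I^{\,p}|;\Omega'\big]\le C\sum_{a\le j+1}\mathbb ER_a^{p+d-1}.\tag{13}$$

*Step 3: moments.* By exchangeability and Lemma 6, $n\,\mathbb ER_a^{p+d-1}\le C(1+n^{(1-p)/d})$. If $p\ge1$, then $\mathbb ER^{p-1}\le C$. If $p<1$, integrating $\Pr[R\le t]\le\min(1,Cnt^d)$ gives $\mathbb ER^{p-1}\le Cn^{(1-p)/d}$. Together with (11) and (13), this proves (10).

The high-probability statement follows by applying Lemma 8 to both samples, since $1-1/d\ge1/2$. ∎

## E Lower Bounds

Choose a smooth $\chi:\mathbb R\to[-1,1]$ with support in $(0,1)$ such that $\chi(1-t)=-\chi(t)$ and $\chi=1$ on $[1/8,3/8]$. Put $\Phi(x)=\prod_l\chi(x^l)$ and $Q_0=[1/8,3/8]^d$. The odd powers of $\Phi$ integrate to zero. Hence, for $|t|\le1$,
$$\Psi(t):=\int_Q(1+t\Phi)^\alpha=1-\sum_{s=2,4,\dots}c_st^s,\qquad c_s=\Big|\binom\alpha s\Big|\int\Phi^s\ge c\,s^{-1-\alpha}.\tag{14}$$

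For $r=1/(4N)$ with $N$ a positive integer, divide $Q_0$ into $N^d$ cells of side $r$ with lower corners $z_i$. For $\theta\in[-1,1]^{N^d}$ define, on $Q$,
$$f_\theta(x)=1-(1-r^\beta)\Phi(x)+r^\beta\sum_i\theta_i\Phi\Big(\frac{x-z_i}r\Big).$$
This is a density. Each cell has mass $r^{\beta+d}$, and $f_\theta$ does not depend on $\theta$ outside $Q_0$. Moreover,
$$J(f_\theta)=\mathrm{const}(r)+r^{\alpha\beta+d}\sum_i\Psi(\theta_i).\tag{15}$$

The derivatives of order $a\le\ell+1$ of the last term of $f_\theta$ are $O(r^{\beta-a})$. So all $f_\theta$ belong to $\mathcal F(\beta,M_0)$ for a suitable $M_0(\beta,d)$, as do the densities $1+t\Phi$ with $|t|\le1$. For $d\ge2$, all these densities have uniform marginals. They are then their own copula densities, and $I_\alpha=-H_\alpha$.

**Lemma 14 (Sampling Noise).** *Every estimator of $H_\alpha$ has expected error at least $cn^{-1/2}$ at some density $1+t\Phi$.*

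*Proof.* Take $t=1/2$ and $t=1/2-n^{-1/2}$. By (14), the two entropies differ by at least $cn^{-1/2}$. The $\chi^2$-divergence between the two densities is at most $2/n$. The Kullback–Leibler divergence between the samples is thus at most $2$, and Le Cam's two-point bound applies. ∎

**Lemma 15 (Boundary Bias).** *For the uniform density on $Q$, $\mathbb ET(X_{1:n})\ge1+cn^{-1/d}$.*

*Proof.* Let $R=R_j(X_1,X_{1:n})$ and $U=|B(X_1,R)\cap Q|$. Then $U\sim\mathrm{Beta}(j,n-j)$, independently of $X_1$, and $R^p\ge(U/v)^q$. Also,
$$\mathbb E(U/v)^q=\gamma_j\,\Gamma(n)/\Gamma(n+q)\ge\gamma_jn^{-q}.$$
The event $\{U\ge1/n,\ X_1^1\le(nv)^{-1/d}/2\}$ has probability at least $cn^{-1/d}$. On it, $X_1^1\le R/2$, so a fixed fraction of $B(X_1,R)$ lies outside $Q$. Hence $R^p\ge(U/v)^q+cn^{-q}$ on this event. Take expectations and sum over $j\in S$. ∎

**Lemma 16 (Low-Density Bias).** *For some $r$ and $\theta$, $|\mathbb E_{f_\theta}T(X_{1:n})-J(f_\theta)|\ge c\tau^\alpha$.*

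*Proof.* Choose $r\in[\varepsilon h/2,\varepsilon h]$, where $\varepsilon$ is a small constant. Let $f_0$ have all $\theta_i=0$, and let $f_1$ have all $\theta_i=1$. By (15),
$$J(f_0)-J(f_1)=4^{-d}(1-\Psi(1))\,r^{\alpha\beta}.$$
Couple the two samples so that corresponding points coincide outside $Q_0$ and otherwise lie in the same cell. The number $N_0$ of points in $Q_0$ has mean at most $nr^\beta$.

By Lemma 7, at most $CN_0$ neighbor distances change. Each changes by at most $2\sqrt d\,r$. With $\kappa=\min(p,1)$, corresponding distances $R,R'$ thus satisfy
$$|R^p-R'^p|\le Cr^\kappa(R^{p-\kappa}+R'^{\,p-\kappa}).$$
By Lemma 6, $L_p$ changes by at most $Cr^\kappa N_0^{\alpha+\kappa/d}$. Since $\alpha+\kappa/d\le1$, Jensen's inequality gives
$$|\mathbb E_{f_0}T-\mathbb E_{f_1}T|\le Cr^{\alpha\beta}(nr^{\beta+d})^{\kappa/d}\le C\varepsilon^{\kappa(\beta+d)/d}\,r^{\alpha\beta}.$$
For small $\varepsilon$ this is at most half of $J(f_0)-J(f_1)$. One of the two biases is therefore at least $cr^{\alpha\beta}$ in absolute value. ∎

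*Proof of Theorem 5.* Lemma 14 gives the term $n^{-1/2}$. For the other term, take $r\in[h/2,h]$ and $K=2\lceil\log n\rceil$. For $b\in\{0,1\}$, let $\Pi_b$ be the law of $\cos((2A+b)\pi/K)$, where $A$ is uniform on $\{0,\dots,K-1\}$.

Let $W_s$ be a sum of $s$ independent uniform signs. From $\cos^st=\mathbb Ee^{\mathrm itW_s}$ we get
$$\int t^s\,d\Pi_0-\int t^s\,d\Pi_1=2\Pr[W_s\text{ is an odd multiple of }K].$$
This is non-negative, and it vanishes for $s<K$. By Stirling's formula it is at least $c/K$ for even $s\in[K^2,2K^2]$. So (14) gives
$$\int\Psi\,d\Pi_1-\int\Psi\,d\Pi_0\ge cK^{-1-2\alpha}.$$

Draw the $\theta_i$ independently from $\Pi_b$. By (15), the two prior means of $J(f_\theta)$ differ by some $\Delta\ge cr^{\alpha\beta}K^{-1-2\alpha}$. Under either prior, its standard deviation is $O(r^{\alpha\beta+d/2})=o(\Delta)$.

The assignment of the observations to the cells and to $Q\setminus Q_0$ has a law that does not depend on $\theta$. Given this assignment, the mixture density factors over the cells. A cell with $s$ observations contributes the prior mean of a polynomial of degree at most $s$ in $\theta_i$. The two mixtures therefore agree on the event that every cell has fewer than $K$ observations. Their total variation distance is at most
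$$N^d(nr^{\beta+d})^K/K!\le n/K!=o(1).$$

Consider the test that compares $e^{-q\widetilde I}$ with the midpoint of the two prior means. Under one of the priors it errs with probability at least $1/2-o(1)$. By Chebyshev's inequality, $J(f_\theta)$ is within $\Delta/4$ of its prior mean with probability $1-o(1)$. When both events occur, $|\widetilde I-I_\alpha|\ge\Delta/(4q)$, because $J\le1$. This proves the theorem. ∎

## F Proofs of Theorems 1, 3 and 4

*Upper bounds.* For $f\in\mathcal F(\beta,M)$ we have $M^{-q}\le J(f)\le1$. Write $J$ for $J(f)$ or $J(g)$, as appropriate.

By Lemma 11, the bias of $T(X_{1:n})$ is $O(\rho_n)$. By Theorem 2(b), passing to ranks adds
$$O(n^{-1+1/d}+n^{-\alpha})=O(n^{-1/2}+\tau^\alpha).$$
Thus the bias of $T(\widehat Z_{1:n})$ is $O(\rho_n)$. By Lemma 12, that of $T^\sharp(\widehat Z_{1:n})$ is $O(\tau^\alpha+n^{-1/2})$ when $\beta\le2$.

Now apply Lemma 8. For $u\le cn^\alpha$ with $c$ small, the total error is at most $J/2$. The logarithm is Lipschitz on $[J/2,\infty)$, so the high-probability bounds follow.

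For the expected errors, Lemma 8 gives $\mathbb E|T^w-\mathbb ET^w|\le C(n^{-1/2}+n^{-\alpha})$. It remains to treat the event $\{T^w<J/2\}$, which has probability at most $2e^{-cn^\alpha}$. By the Cauchy–Schwarz inequality, it is enough that each estimator has second moment $O(\log^2n)$.

Lemma 6 gives $|T^w|\le C$, so only small values of the statistic matter. For $\widehat I_\alpha$, all distances are at least $1/n$. For $\widehat I_\alpha^\sharp$, the statistic is truncated at $1/n$. For $\widehat H_\alpha$, put $R=R_1(X_1,X_{1:n})$ and use $T\ge cn^{-\alpha}R^p$ and $\Pr[R\le t]\le Cnt^d$. In each case the second-moment bound follows.

*Lower bounds.* Since $T,J\le C$, we have $\mathbb E|\log T-\log J|\ge c|\mathbb ET-J|$. Lemmas 14–16 therefore give the lower bound in Theorem 1.

For Theorem 3, let $a=\min\{\alpha\beta/(\beta+d),1/d\}$, so that $a\le1/2$. If $a=1/2$, use Lemma 14. If $a<1/2$, then $n^{-1+1/d}+n^{-\alpha}=o(n^{-a})$. By Theorem 2(b), the bias of order $n^{-a}$ supplied by Lemma 15 or Lemma 16 persists after passing to ranks.

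*Consistency.* Let $g$ be any density on $Q$, and let $g'$ be a Lipschitz density on $Q$. Couple their samples so that the expected number of differing positions is at most $n\|g-g'\|_1$. Lemmas 6 and 7 and Jensen's inequality give
$$|\mathbb E_gT-\mathbb E_{g'}T|\le C\|g-g'\|_1^\alpha,$$
where $C$ does not depend on $g$ or $g'$. Also $|J(g)-J(g')|\le\|g-g'\|_1^\alpha$.

Lipschitz densities approximate $g$ in $L^1$, so Lemma 11 implies $\mathbb ET(Z_{1:n})\to J(g)>0$. Lemma 8 with $u=2\log n$, Theorem 2(a) and the Borel–Cantelli lemma now give $T(\widehat Z_{1:n})\to J(g)$ almost surely. Hence $\widehat I_\alpha\to I_\alpha(\mu)$ almost surely. ∎
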